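# Sharp stability estimates for nonlinear near-field phase retrieval in X-ray phase contrast imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In propagation-based X-ray phase contrast imaging, a complex transmission function has to be recovered from the intensity of its Fresnel diffraction pattern. Maretzke and Hohage proved that the linearization of this problem is well-posed for objects supported in a stripe. Their stability constant is of order $f^{1/4}e^{-f/8}$ in the Fresnel number $f$. We remove the linearization: one hologram determines the object with a global Lipschitz estimate, without any bound on its size or smoothness. The best constant is $(A+o(1))f^{1/4}e^{-\kappa f}$, where $\kappa=\frac1{16}\sqrt{9+24\sqrt6}$ and $A$ is explicit. It is attained by a linear reconstruction map, and on a planar stripe it remains optimal among arbitrarily weak physical objects. We also obtain the exact asymptotics for disc-shaped supports.

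## 1. Introduction

Thin specimens of light elements absorb hard X-rays only weakly, but they shift the phase of the beam appreciably. Inline holography makes these shifts visible by letting the transmitted wave diffract on its way to the detector. Since the detector records only intensities, forming an image requires phase retrieval. The usefulness of the result depends on how strongly this step amplifies errors in the data.

For compactly supported objects, Jonas and Louis [7] proved uniqueness from two holograms, and Maretzke [9] showed that one is enough. Maretzke and Hohage [11] established Lipschitz stability for the linearized model, in which the self-interference of the scattered wave is dropped. They named the nonlinear model as a possible extension. Later work treats finite detectors in the linearized model [10], numerical methods for the nonlinear model [6], and uniqueness under partial coherence [5]. Related observability estimates for the Schrödinger equation [15] have exponential constants with an unspecified rate. We know of no earlier determination of the stability constant of the nonlinear problem, or of its exponential rate.

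In this paper we determine that constant up to a factor $1+o(1)$. The starting point is that the self-interference term is band-limited, so that high frequencies of the hologram depend linearly on the object. This fact is classical in off-axis holography [8], and a qualitative form of it underlies [9]. We show that discarding all other frequencies loses nothing in the worst case. It remains to measure how well image, twin-image and low frequencies can be separated. The prolate spheroidal functions used in [11] describe the angle between two such subspaces, whereas here there are three. We convert the question into an interpolation problem in the unit disc and solve it asymptotically.

Several of the tools are borrowed. The passage to the disc is a transform of Bargmann's type [2], which tests against complex Gaussians as in Fourier interpolation [12]. Constructing interpolants by Cauchy integrals over contours on which an inner function is not too small goes back to Carleson [3]. The final minimization follows Szegő's classical use of outer functions.

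Section 2 presents the model and the results. The interpolation problem is derived in §3 and analyzed in §4. In §5 we construct nearly extremal pairs of objects and complete the proofs. The scope of the results is discussed in §6.

## 2. Imaging problem and main results

### 2.1. Physical model

We use the model and normalization of [11]. Let $\mathcal Fg=\hat g$ be the unitary Fourier transform on $\mathbb R^m$, and let $\|\cdot\|$ be the $L^2$-norm. The physical case is $m=2$. For a Fresnel number $f>0$, the Fresnel propagator is the unitary operator $\mathcal Dg=\mathcal F^{-1}(e^{-i|\xi|^2/(2f)}\hat g)$. It satisfies $\overline{\mathcal Dg}=\mathcal D^{-1}\bar g$ and

$$
\mathcal Dg(x)=e^{-im\pi/4}f^{m/2}\,n_f(x)\,\mathcal F(n_fg)(fx),\qquad n_f(x):=e^{if|x|^2/2}. \tag{2.1}
$$

An object with attenuation $\mu$ and phase shift $\phi$ perturbs the incident plane wave by $u=e^{-\mu-i\phi}-1$. Its hologram is

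$$
I(u):=|1+\mathcal Du|^2=1+Tu+|\mathcal Du|^2,\qquad Tu:=2\operatorname{Re}\mathcal Du. \tag{2.2}
$$

### 2.2. Principal inverse problem

Let $L^2_\Omega$ denote the complex-valued $L^2$-functions vanishing outside $\Omega\subset\mathbb R^m$.

**Inverse Problem 1 (Phase contrast imaging of arbitrary objects).** Given $\Omega$, find $u\in L^2_\Omega$ from real data $I^\epsilon$ with $\|I^\epsilon-I(u)\|\le\epsilon$.

Its stability constant is

$$
C_{\rm NL}(\Omega,f):=\inf_{u_1\ne u_2\in L^2_\Omega}\frac{\|I(u_1)-I(u_2)\|}{\|u_1-u_2\|}, \tag{2.3}
$$

where the numerator may be infinite if $\Omega$ is unbounded. We consider the support-domains

$$
\Omega_d:=B_d\times\mathbb R^{m-d},\qquad B_d:=\{x'\in\mathbb R^d:|x'|\le\tfrac12\},\qquad d\in\{1,2\},\quad m\ge d,
$$

and split the variables accordingly as $x=(x',x'')$, $\xi=(\xi',\xi'')$. Thus $\Omega_1$ is the stripe of [11], and for $m=2$ the set $\Omega_2$ is a disc. We write $\Pi$ for the high-pass filter that multiplies the Fourier transform by the indicator function of $\{|\xi'|>f\}$.

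### 2.3. Stability estimates

The main theorem of [11] concerns the linear term of (2.2). It states that $T$ is bounded below on $L^2_{\Omega_1}$, with

$$
\|Tv\|\ge(2\pi f)^{1/4}\big(1-\tfrac3{8f}+\mathcal O(f^{-2})\big)\,e^{-f/8}\,\|v\|. \tag{2.4}
$$

To state the result for the full model, put

$$
\kappa:=\tfrac1{16}\sqrt{9+24\sqrt6}\approx0.5146,\qquad
\alpha:=\tfrac12\arccos\tfrac{\sqrt6}4,\qquad
\lambda:=2\sqrt{15}\,(\tfrac32)^{3/4}\sin^2\alpha .
$$

**Theorem 2.1 (Global well-posedness and sharp stability estimate).** *Let $d\in\{1,2\}$ and $m\ge d$. For every $f>0$,*

$$
C_{\rm NL}(\Omega_d,f)=\inf_{v\in L^2_{\Omega_d},\ \|v\|=1}\|\Pi Tv\|>0. \tag{2.5}
$$

*This number is independent of $m$. As $f\to\infty$,*

$$
C_{\rm NL}(\Omega_d,f)=(A_d+o(1))\,f^{d/4}e^{-\kappa f},\qquad
A_d^2:=\frac{4\pi\,\lambda^{d/2}(\cos\alpha)^{1-d/2}}{\Gamma(d/2)\,(1+\sin\alpha)}. \tag{2.6}
$$

*Moreover, let $(\Pi T)^\dagger$ be the Moore–Penrose inverse of the real-linear operator $\Pi T$ on $L^2_{\Omega_d}$. Then $u^\epsilon:=(\Pi T)^\dagger\Pi(I^\epsilon-1)$ satisfies $\|u^\epsilon-u\|\le\epsilon/C_{\rm NL}(\Omega_d,f)$.*

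Numerically, $A_1\approx2.58$ and $A_2\approx4.21$. By (2.3), no left inverse of $I$ has a smaller Lipschitz constant than this reconstruction map.

One might expect the larger constant in (2.4) to remain valid for sufficiently weak objects. On a planar stripe this is false.

**Theorem 2.2 (Optimality for weak objects).** *Let $m>d$ and $\eta>0$. The infimum (2.3) for $\Omega_d$ is unchanged if it is restricted to objects $u_j=e^{-\mu_j-i\phi_j}-1$ for which $\mu_j,\phi_j$ have compact support in $\Omega_d$ and values in $[0,\eta]$.*

The constant $C_{\rm NL}$ is invariant under rigid motions and nonincreasing in $\Omega$. A centrally symmetric convex body of minimal width $1$ in the plane lies between a disc of diameter $1$ and a stripe of width $1$. Hence Theorem 2.1 also gives the rate for these supports.

**Corollary 2.3 (Symmetric convex supports).** *If $\Omega\subset\mathbb R^2$ is a centrally symmetric convex body of minimal width $1$, then $\log C_{\rm NL}(\Omega,f)=-\kappa f+\mathcal O(\log f)$ as $f\to\infty$.*

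## 3. Reduction to an interpolation problem

### 3.1. Principal approach

Let $C_d(f)$ denote the infimum on the right of (2.5) in the case $m=d$.

**Lemma 3.1 (Linearity at high frequencies).** *We have $\Pi(I(u)-1)=\Pi Tu$ for all $u\in L^2_{\Omega_d}$, and*

$$
C_{\rm NL}(\Omega_d,f)\ \ge\inf_{v\in L^2_{\Omega_d},\,\|v\|=1}\|\Pi Tv\|\ \ge\ C_d(f). \tag{3.1}
$$

*Proof.* Put $g=n_fu$. By (2.1), the Fourier transform of $|\mathcal Du|^2\in L^1$ is a constant multiple of $\int g(x)\overline{g(x+\xi/f)}\,dx$. This vanishes for $|\xi'|>f$, which proves the identity. The first inequality follows from Plancherel's theorem.

Factor $\mathcal D=\mathcal D'\mathcal D''$ into the propagators in $x'$ and $x''$. Then $\mathcal D''$ is unitary on $L^2_{\Omega_d}$, and $Tv=2\operatorname{Re}\mathcal D'(\mathcal D''v)$. Applying the definition of $C_d$ to $(\mathcal D''v)(\cdot,x'')$ and integrating over $x''$ gives the second inequality. ∎

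For the rest of this section let $m=d$. Image and twin-image can be treated as independent unknowns. For $v_\pm\in L^2_{B_d}$ define

$$
M(v_+,v_-):=\Pi(\mathcal Dv_++\mathcal D^{-1}v_-).
$$

There are unique $v_1,v_2\in L^2_{B_d}$ with $v_+=v_1+iv_2$ and $\overline{v_-}=v_1-iv_2$. They satisfy

$$
M(v_+,v_-)=\Pi Tv_1+i\,\Pi Tv_2,\qquad \|v_+\|^2+\|v_-\|^2=2\big(\|v_1\|^2+\|v_2\|^2\big).
$$

Since both functions $\Pi Tv_j$ are real, it follows that

$$
C_d(f)=\sqrt2\,\inf\big\{\|M(v_+,v_-)\|:\ \|v_+\|^2+\|v_-\|^2=1\big\}. \tag{3.2}
$$

The same identity holds if the infima on both sides are restricted to radial functions. For $d=1$, radial means even.

### 3.2. Transformation to the unit disc

Let $Y$ be one of the polynomials $1,x$ if $d=1$, or $(x_1\pm ix_2)^\ell$, $\ell\ge0$, if $d=2$. Let $X_Y\subset L^2(\mathbb R^d)$ consist of the products of $\overline Y$ with radial functions, and put $k=d/2+\deg Y$. The spaces $X_Y$ form an orthogonal decomposition of $L^2(\mathbb R^d)$. Each is invariant under $\mathcal F$, $\mathcal D^{\pm1}$, $\Pi$ and multiplication by $\mathbf 1_{B_d}$. Hecke's identity [13, Ch. IV] reads

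$$
\mathcal F\big(Ye^{-a|\cdot|^2/2}\big)=(-i)^{\deg Y}a^{-k}\,Ye^{-|\cdot|^2/(2a)},\qquad\operatorname{Re}a>0. \tag{3.3}
$$

For $k>0$, let $\mathcal H_k$ be the Hilbert space of holomorphic functions $F=\sum F_nz^n$ on the unit disc $\mathbb D$ with reproducing kernel $(1-z\bar\zeta)^{-k}$. Its norm is

$$
\|F\|_k^2=\sum_{n\ge0}\beta_n|F_n|^2,\qquad\beta_n:=\frac{n!\,\Gamma(k)}{\Gamma(n+k)}.
$$

In particular, $\mathcal H_{1/2}\subset\mathcal H_1=H^2$, the Hardy space. We introduce three boundary points with weights:

$$
\omega_0=1,\quad\omega_\pm=\mp i,\qquad\gamma_0=\tfrac12,\quad\gamma_\pm=\tfrac1{16},\qquad y_j(z):=\frac{\omega_j+z}{\omega_j-z}.
$$

A direct computation gives

$$
(y_0\pm i)^{-1}=\tfrac12(y_\pm\mp i). \tag{3.4}
$$

We call $F$ *flat at $\omega_j$* if

$$
\limsup_{r\uparrow1}\ \frac{1-r}{1+r}\,\log|F(r\omega_j)|\le-f\gamma_j .
$$

The basic function that is flat at all three points is the inner function

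$$
\Theta:=e^{-f\psi},\qquad\psi:=\gamma_0y_0+\gamma_+y_++\gamma_-y_- .
$$

**Lemma 3.2 (Supports and flatness).** *There is a unitary map $\mathcal G:X_Y\to\mathcal H_k$ such that, for $g\in X_Y$:*

1. *$\mathcal Gg$ is flat at $\omega_0$ if and only if $\Pi g=g$;*
2. *$\mathcal Gg$ is flat at $\omega_\pm$ if and only if $\mathcal D^{\mp1}g$ vanishes on $B_d$.*

*Furthermore, $F\in H^2$ is flat at all three points if and only if $F\in\Theta H^2$.*

*Proof.* We use a classical property of the Laplace transform. If $e^{-s}\varphi\in L^1(0,\infty)$ and $a>0$, then

$$
\limsup_{y\to+\infty}\frac1y\log\Big|\int_0^\infty e^{-ys}\varphi(s)\,ds\Big|\le-a
\quad\Longleftrightarrow\quad\varphi=0\text{ a.e. on }(0,a). \tag{3.5}
$$

For the nontrivial direction, multiply the transform by $e^{a'y}$ with $a'<a$. The product is bounded on $\operatorname{Re}y\ge1$ by the Phragmén–Lindelöf principle in two quadrants, and the Paley–Wiener theorem applies.

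Define

$$
\mathcal Gg(z):=c\,(1-z)^{-k}\int\hat g(\xi)\,Y(\xi)\,e^{-y_0(z)|\xi|^2/(2f)}\,d\xi=\langle g,e_z\rangle,\qquad e_z\in X_Y .
$$

The integral $\int|Y|^2e^{-a|\xi|^2}d\xi$ is a positive multiple of $a^{-k}$, and

$$
y_0(z)+\overline{y_0(\zeta)}=\frac{2(1-z\bar\zeta)}{(1-z)(1-\bar\zeta)}.
$$

Hence $\langle e_\zeta,e_z\rangle=(1-z\bar\zeta)^{-k}$ for a suitable $c>0$. The $e_z$ are complete in $X_Y$ by injectivity of the Laplace transform. So $\mathcal G$ is unitary.

The defining integral is a Laplace transform in $s=|\xi|^2/(2f)$, evaluated at $y_0(r)=\frac{1+r}{1-r}$ when $z=r$. Prefactors of power growth do not affect flatness, and $s<f\gamma_0$ means $|\xi|<f$. Thus (3.5) gives assertion 1.

If $g=\mathcal D^{\pm1}v$, then (3.3) and (3.4) yield, with $c'\neq0$,

$$
\mathcal Gg(z)=c'(1-z)^{-k}(y_0\pm i)^{-k}\int v(x)\,Y(x)\,e^{\pm if|x|^2/4}\,e^{-y_\pm(z)f|x|^2/4}\,dx .
$$

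This is a Laplace transform in $s=f|x|^2/4$, and $s<f\gamma_\pm$ means $|x|<\frac12$. Assertion 2 follows.

Finally, let $F\in H^2$ be flat at $\omega_j$. As a function of $y_j$, the quotient $F/(1+y_j)$ is the Laplace transform of an $L^2$-function. By (3.5) that function vanishes on $(0,f\gamma_j)$, so $e^{f\gamma_jy_j}F\in H^2$. This multiplication preserves flatness at the other two points, and three steps give $F/\Theta\in H^2$. The converse holds because $H^2$-functions grow at most like $(1-|z|)^{-1/2}$. ∎

### 3.3. Characterization of the least stable modes

Given $G=(G_+,G_-)\in\mathcal H_k\oplus\mathcal H_k$, call $F\in\mathcal H_k$ an *interpolant* of $G$ if

$$
F\text{ is flat at }\omega_0,\qquad F-G_+\text{ is flat at }\omega_+,\qquad F-G_-\text{ is flat at }\omega_- .
$$

By Lemma 3.2 these are closed conditions. Let $N_k(G)$ be the least norm of an interpolant, or $\infty$ if there is none. Put

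$$
\Lambda_k(f):=\sup\{N_k(G):\ \|G_+\|_k^2+\|G_-\|_k^2\le1\}.
$$

An interpolant for $f$ is also one for every smaller Fresnel number. Hence $\Lambda_k$ is nondecreasing in $f$.

**Theorem 3.3 (Reduction to interpolation).** *We have $C_d(f)=\sqrt2/\Lambda_{d/2}(f)$. The infimum defining $C_d$ may be restricted to radial functions, and the supremum defining $\Lambda_{d/2}$ to polynomials.*

*Proof.* Regard $M$ as an operator from $(X_Y\cap L^2_{B_d})^2$ to $\Pi X_Y$, and let $\sigma_Y$ be its best lower bound. The map

$$
P(g_+,g_-):=(\mathbf 1_{B_d}\mathcal D^{-1}g_+,\ \mathbf 1_{B_d}\mathcal Dg_-)
$$

sends the unit ball of $X_Y^2$ onto that of $(X_Y\cap L^2_{B_d})^2$, and $M^*g=P(g,g)$. By Lemma 3.2, $\mathcal Gg$ interpolates $(\mathcal Gg_+,\mathcal Gg_-)$ exactly when $g\in\Pi X_Y$ and $M^*g=P(g_+,g_-)$.

By Hilbert space duality, $M$ is bounded below by $\sigma>0$ if and only if the image under $M^*$ of the closed ball of radius $1/\sigma$ contains the unit ball. This image is weakly compact, so it suffices that it contains a dense subset of the unit ball. Therefore $\sigma_Y=1/\Lambda_k$, and polynomial data suffice.

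In view of (3.2), it remains to prove $\Lambda_{k+\ell}\le\Lambda_k$ for $k=d/2$ and $\ell=\deg Y\ge1$. We may assume $\Lambda_k<\infty$. By Aronszajn's theorem on products of kernels [1, Part I, §8], pointwise multiplication is a coisometry from $\mathcal H_k\otimes\mathcal H_\ell$ onto $\mathcal H_{k+\ell}$. Let $(\varphi_n)$ be an orthonormal basis of $\mathcal H_\ell$ consisting of monomials. Any $G_\pm\in\mathcal H_{k+\ell}$ can then be written as

$$
G_\pm=\sum_nG_\pm^{(n)}\varphi_n,\qquad\sum_n\|G_\pm^{(n)}\|_k^2=\|G_\pm\|_{k+\ell}^2 .
$$

Let $F^{(n)}$ be the minimal interpolant of $G^{(n)}$ in $\mathcal H_k$. The series $F=\sum F^{(n)}\varphi_n$ converges in $\mathcal H_{k+\ell}$, and

$$
\|F\|_{k+\ell}^2\le\sum_n\|F^{(n)}\|_k^2\le\Lambda_k^2\big(\|G_+\|_{k+\ell}^2+\|G_-\|_{k+\ell}^2\big).
$$

Flatness is preserved by multiplication with monomials, by finite sums and by norm limits. Hence $F$ interpolates $G$. ∎

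## 4. Asymptotic analysis of the interpolation problem

Throughout this section, $k\in\{\frac12,1\}$ and $f\ge1$. Constants $C$ are independent of $f$ and of the interpolation data.

### 4.1. Preparations and choice of contours

We first separate the three points $\omega_j$ by arcs on which $|\Theta|\ge e^{-\kappa f}$.

**Lemma 4.1 (Saddle points).** *The derivative $\psi'$ has exactly two zeros in $\overline{\mathbb D}$. They are simple, lie in $\mathbb D$, and form a conjugate pair $\zeta_\pm$ with*

$$
\operatorname{Re}\psi(\zeta_\pm)=\kappa,\qquad
|\psi''(\zeta_\pm)|\,(1-|\zeta_\pm|^2)^2=\lambda,\qquad
\Big|\frac{\zeta_+-\zeta_-}{1-\zeta_+\overline{\zeta_-}}\Big|=\cos\alpha. \tag{4.1}
$$

*There are disjoint simple analytic arcs $\Sigma_\pm=\{z_\pm(t):|t|\le\sqrt\kappa\}$ with*

$$
z_\pm(0)=\zeta_\pm,\qquad\psi(z_\pm(t))=\psi(\zeta_\pm)-t^2. \tag{4.2}
$$

*They lie in $\mathbb D$ except for their endpoints, where they meet $\mathbb T=\partial\mathbb D$ at right angles. The endpoints differ from the $\omega_j$, and $\Sigma_\pm$ separates $\omega_\pm$ from the other two points.*

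*Proof.* The variable $\tau=iy_0(z)$ maps $\mathbb D$ onto the upper half-plane, with $\omega_0\mapsto\infty$ and $\omega_\pm\mapsto\pm1$. By (3.4), $\psi=-iS(\tau)$, where

$$
S(\tau)=\frac\tau2-\frac18\Big(\frac1{\tau-1}+\frac1{\tau+1}\Big),\qquad
S'(\tau)=\frac{2\tau^4-3\tau^2+3}{4(\tau^2-1)^2}.
$$

The critical points of $S$ are $\pm\tau_0$ and $\pm\overline{\tau_0}$, where $\tau_0=(\frac32)^{1/4}e^{i\alpha}$ satisfies $\tau_0^2=\frac14(3+i\sqrt{15})$. Let $\zeta_+$ and $\zeta_-$ correspond to $\tau_0$ and $-\overline{\tau_0}$. We find

$$
s_0:=S(\tau_0)=\frac{9+i\sqrt{15}}{16}\,\tau_0,\qquad
s_0^2=\frac{-9+15\sqrt{15}\,i}{128},\qquad
|S''(\tau_0)|=\frac{\sqrt{15}}2|\tau_0| .
$$

Thus $s_0$ lies in the open first quadrant, and $(\operatorname{Im}s_0)^2=(9+24\sqrt6)/256$. This is the first identity in (4.1). The second follows from $|\tau'(z)|(1-|z|^2)=2\operatorname{Im}\tau$. The third quantity is the pseudohyperbolic distance, which equals $|\tau_0+\overline{\tau_0}|/|2\tau_0|$ in the half-plane.

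The equation $S(\tau(t))=s_0-it^2$ has a local analytic solution with $\tau(0)=\tau_0$ and $\tau'(0)\ne0$. The segment from $s_0$ to $\operatorname{Re}s_0$ contains no other critical value. So the solution continues to $|t|\le\sqrt\kappa$, and it is injective by uniqueness of path lifting.

The function $S$ preserves the upper half-plane, the lower half-plane, the extended real axis and the imaginary axis. Hence the arc runs in the open first quadrant and ends at two distinct positive numbers at which $S=\operatorname{Re}s_0$. Since $S'>0$ on $(0,1)$ and on $(1,\infty)$, there is one endpoint in each interval. At the endpoints, $\tau'=-2it/S'(\tau)$ is purely imaginary. This gives $\Sigma_+$, and $\Sigma_-$ is its complex conjugate in the $z$-plane. ∎

Let $U_\pm$ be the component of $\mathbb D\setminus\Sigma_\pm$ adjacent to $\omega_\pm$. Replacing $t$ by $-t$ if necessary, we assume that $U_\pm$ lies to the left of $\Sigma_\pm$.

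### 4.2. Norms of modulated functions

We equip $\mathbb T$ with normalized arc length. For a function on $\mathbb T$ with Fourier coefficients $F_n$, $n\in\mathbb Z$, set

$$
\|F\|_k^2:=\sum_n\beta_{|n|}|F_n|^2,\qquad\|F\|_{k,*}^2:=\sum_n\beta_{|n|}^{-1}|F_n|^2 .
$$

The first norm extends that of $\mathcal H_k$. It is equivalent to the Sobolev norm of order $(1-k)/2\in\{\frac14,0\}$.

Put $p(z):=\prod_j(z-\omega_j)^2$. On $\mathbb T$, away from the $\omega_j$, we have

$$
\frac d{d\theta}\Theta(e^{i\theta})=if\nu\,\Theta,\qquad
\nu:=|\psi'|=\sum_j\frac{2\gamma_j}{|z-\omega_j|^2}>\frac14. \tag{4.3}
$$

**Lemma 4.2.** *Multiplication by $\Theta p$ has norm at most $Cf$ with respect to $\|\cdot\|_k$. For $\varphi\in C^1(\mathbb T)$,*

$$
\|\Theta p\varphi\|_k\le Cf^{(1-k)/2}\|\varphi\|_{C^1}. \tag{4.4}
$$

*For fixed $\varphi$ and $f\to\infty$,*

$$
f^{k-1}\|\Theta p\varphi\|_k^2\to\Gamma(k)\int_{\mathbb T}|p\varphi|^2\nu^{1-k},\qquad
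f^{1-k}\|\Theta\varphi\|_{k,*}^2\to\frac1{\Gamma(k)}\int_{\mathbb T}|\varphi|^2\nu^{k-1}. \tag{4.5}
$$

*Proof.* The case $k=1$ is immediate because $|\Theta|=1$ on $\mathbb T$. Let $k=\frac12$, so that $\beta_n=\sqrt{\pi n}+\mathcal O(1)$ and $\beta_n\geq1$. Since $\nu p$ is bounded, $\Theta p$ is bounded by $C$ and has Lipschitz constant at most $Cf$. The first two claims follow by interpolation between the Sobolev orders $0$ and $1$.

For $\chi\in\{p\varphi,\varphi\}$ consider the measure $\sum_n|(\Theta\chi)_n|^2\delta_{n/f}$ on $\mathbb R$. By (4.3) and dominated convergence, its characteristic function satisfies

$$
\int_0^{2\pi}(\Theta\chi)(e^{i(\theta+t/f)})\,\overline{(\Theta\chi)(e^{i\theta})}\,\frac{d\theta}{2\pi}\ \longrightarrow\ \int_{\mathbb T}e^{it\nu}|\chi|^2 .
$$

By Lévy's theorem, these measures converge weakly to the image of $|\chi|^2d\theta/2\pi$ under $\nu$. That measure is carried by $[\frac14,\infty)$.

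For $\chi=p\varphi$, the Lipschitz bound shows that the second moments are bounded. We may therefore integrate $\sqrt{\pi|s|}$ and pass to the limit, which gives the first assertion in (4.5).

For $\chi=\varphi$ and $|n|\le f/8$, the function $(f\nu-n)^{-1}$ is smooth on $\mathbb T$, vanishes at the $\omega_j$, and has $C^1$-norm $\mathcal O(1/f)$. One integration by parts gives $(\Theta\varphi)_n=\mathcal O(1/f)$. These indices thus contribute $\mathcal O(f^{-1/2})$ to $f^{1/2}\|\Theta\varphi\|^2_{k,*}$. For the other indices, $f^{1/2}/\beta_{|n|}=(1+o(1))(\pi|n|/f)^{-1/2}$ uniformly. Weak convergence now gives the second assertion. ∎

### 4.3. Construction of interpolants

For $r=(r_+,r_-)\in\mathbb C^2$ define

$$
R_r(z):=\sum_\pm\frac{r_\pm}{p(\zeta_\pm)(z-\zeta_\pm)},\qquad
b_\pm:=\frac{z_\pm'(0)\,e^{f\psi(\zeta_\pm)}}{2i\sqrt{\pi f}} .
$$

Differentiating (4.2) twice gives $\psi''(\zeta_\pm)z_\pm'(0)^2=-2$. Hence

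$$
|b_\pm|^2=\frac{e^{2\kappa f}}{2\pi f\,|\psi''(\zeta_+)|}. \tag{4.6}
$$

**Lemma 4.3.** *Let $G_\pm$ be polynomials with $\|G_+\|_k^2+\|G_-\|_k^2\le1$, and put $r_\pm=b_\pm G_\pm(\zeta_\pm)$. Then $G$ has an interpolant $F_G$ with*

$$
\|F_G-\Theta pR_r\|_k\le Cf^{-(1+k)/2}e^{\kappa f}. \tag{4.7}
$$

*Proof.* Define

$$
F_G:=\sum_\pm\big(\mathbf 1_{U_\pm}G_\pm+\Theta pK_\pm\big),\qquad
K_\pm(z):=\frac1{2\pi i}\int_{\Sigma_\pm}\frac{G_\pm(\zeta)}{\Theta(\zeta)p(\zeta)}\,\frac{d\zeta}{z-\zeta}.
$$

By Plemelj's formula the jumps across $\Sigma_\pm$ cancel, so $F_G$ extends holomorphically to $\mathbb D$. It is bounded apart from logarithmic singularities at the four endpoints. Thus $F_G\in H^2$, and $\|F_G\|_k$ can be computed from the boundary values. Near $\omega_0$ the function $F_G$ is a bounded multiple of $\Theta$, and near $\omega_\pm$ the same is true of $F_G-G_\pm$. So $F_G$ is an interpolant once (4.7) is proved. We estimate three contributions on $\mathbb T$.

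*Indicator terms.* The indicator function of an arc is a bounded multiplier on Sobolev spaces of order $0\le s<\frac12$; see [14]. These terms therefore have norm at most $C$.

*Outer parts of the contours.* Where $|t|\ge\sqrt\kappa/2$, we have $|\Theta|^{-1}\le e^{3\kappa f/4}$. Expand $(z-\zeta)^{-1}$ for $|z|>1$ and let $|z|\downarrow1$. The contribution of these parts to $K_\pm$ is then

$$
\sum_{n\ge0}z^{-n-1}\sum_{l\ge0}a_{n+l}\,(G_\pm)_l,\qquad
|a_n|\le Ce^{3\kappa f/4}\int_{\Sigma_\pm}|\zeta|^n|d\zeta|\le\frac{Ce^{3\kappa f/4}}{n+1}.
$$

The last bound holds because the arcs meet $\mathbb T$ transversally. For $0\le s<\frac12$, the matrix $(n+1)^s(n+l+1)^{-1}(l+1)^{-s}$ is bounded on $\ell^2$, by Schur's test with the sequence $(n+1)^{-1/2}$. By Lemma 4.2, the contribution to $F_G$ has norm at most $Cfe^{3\kappa f/4}$.

*Central parts of the contours.* By (4.2), the rest of $K_\pm$ equals

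$$
\frac{e^{f\psi(\zeta_\pm)}}{2\pi i}\int_{|t|\le\sqrt\kappa/2}e^{-ft^2}\,
\frac{G_\pm(z_\pm(t))\,z_\pm'(t)}{p(z_\pm(t))\,(z-z_\pm(t))}\,dt .
$$

Here $z_\pm(t)$ stays in a fixed compact subset of $\mathbb D$. The fraction under the integral is therefore a bounded Lipschitz function of $t$ with values in $C^1(\mathbb T)$, uniformly in $G$. Replacing it by its value at $t=0$ shows that the two central parts sum to $R_r+\mathcal O(f^{-1}e^{\kappa f})$ in $C^1(\mathbb T)$. Now (4.4) gives (4.7). ∎

### 4.4. Asymptotics of the interpolation constant

**Theorem 4.4.** *For $k\in\{\frac12,1\}$ and $f\to\infty$,*

$$
\Lambda_k(f)^2=(1+o(1))\,\frac{\Gamma(k)(1+\sin\alpha)}{2\pi(\cos\alpha)^{1-k}}\,\frac{e^{2\kappa f}}{(\lambda f)^k}.
$$

*In particular, $\Lambda_k(f)$ is finite for every $f>0$.*

*Proof.* By Lemma 3.2, the interpolants of $G$ are exactly the functions $F_G+\Theta g$, $g\in H^2$, of finite norm. Lemma 4.3 therefore gives

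$$
N_k(G)=f^{(1-k)/2}q_f(r)+\mathcal O\big(f^{-(1+k)/2}e^{\kappa f}\big) \tag{4.8}
$$

uniformly for polynomial data in the unit ball, where

$$
q_f(r):=f^{(k-1)/2}\inf_{g\in H^2}\|\Theta(pR_r+g)\|_k .
$$

The $q_f$ are seminorms on $\mathbb C^2$, and $q_f(r)\le C|r|$ by (4.4). We determine their limit.

Let $\Xi$ be the Blaschke product with zeros $\zeta_\pm$. By Lemma 4.1, $p\psi'/\Xi$ is holomorphic and has no zeros near $\overline{\mathbb D}$. Define

$$
E:=\Gamma(k)^{1/2}(\psi'/\Xi)^{(1-k)/2}.
$$

Then $|E|^2=\Gamma(k)\nu^{1-k}$ on $\mathbb T$, and $Ep$ and $1/E$ are bounded outer functions. By Beurling's theorem [4, Ch. 7], the polynomial multiples of each are dense in $H^2$. We claim that

$$
q_f(r)\to q(r):=\Big\|\sum_\pm\frac{r_\pm E(\zeta_\pm)}{z-\zeta_\pm}\Big\|_{L^2(\mathbb T)}. \tag{4.9}
$$

For the upper bound, take $g=pQ$ with a polynomial $Q$. By (4.5),

$$
\limsup_{f\to\infty}q_f(r)\le\|EpR_r+EpQ\|_{L^2(\mathbb T)}.
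$$

The function $EpR_r$ differs from the sum in (4.9) by an element of $H^2$. By density, $\limsup q_f(r)\le q(r)$.

For the lower bound, let $g\in H^2$ and let $Q$ be a polynomial. The residue theorem and the Cauchy–Schwarz inequality give

$$
\Big|\sum_\pm r_\pm Q(\zeta_\pm)\Big|
=\Big|\int_{\mathbb T}(pR_r+g)\,zQ\Big|
\le\|\Theta(pR_r+g)\|_k\,\|\Theta\,\overline{zQ}\|_{k,*}.
$$

Take the infimum over $g$ and use (4.5). This yields

$$
\Big|\sum_\pm r_\pm E(\zeta_\pm)\,(Q/E)(\zeta_\pm)\Big|\le\|Q/E\|_{H^2}\,\liminf_{f\to\infty}q_f(r).
$$

The functions $Q/E$ are dense in $H^2$, and the functional $\varphi\mapsto\sum_\pm r_\pm E(\zeta_\pm)\varphi(\zeta_\pm)$ on $H^2$ has norm $q(r)$. This proves (4.9). By equicontinuity, the convergence is uniform on $|r|=1$.

It remains to maximize over $G$. Put $\Delta:=1-|\zeta_+|^2$. By (4.1),

$$
|\Xi'(\zeta_\pm)|=\frac{\cos\alpha}\Delta,\qquad
|E(\zeta_\pm)|^2=\Gamma(k)\Big(\frac\lambda{\Delta\cos\alpha}\Big)^{1-k},\qquad
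\frac1{|1-\zeta_+\overline{\zeta_-}|}=\frac{\sin\alpha}\Delta .
$$

The Gram matrix of the two functions $(z-\zeta_\pm)^{-1}$ in $L^2(\mathbb T)$ thus has largest eigenvalue $(1+\sin\alpha)/\Delta$.

Evaluation at $\zeta_\pm$ has norm $\Delta^{-k/2}$ on $\mathcal H_k$. So the vectors $r$ in (4.8) form a dense subset of the ball of radius $|b_+|\Delta^{-k/2}$ in $\mathbb C^2$. With (4.6) we obtain

$$
\Lambda_k^2\sim f^{1-k}\cdot\frac{\Delta^2e^{2\kappa f}}{2\pi f\lambda}\cdot\Delta^{-k}\cdot\Gamma(k)\Big(\frac\lambda{\Delta\cos\alpha}\Big)^{1-k}\cdot\frac{1+\sin\alpha}\Delta .
$$

The powers of $\Delta$ cancel, which gives the formula. Finiteness for all $f>0$ follows from monotonicity in $f$. ∎

## 5. Optimality

We now show that nothing is lost in (3.1). Since $I$ is quadratic, for real $t$ we have

$$
I(w+tv)-I(w-tv)=2t\,I'[w]v,\qquad
I'[w]v:=Tv+2\operatorname{Re}\big(\overline{\mathcal Dw}\,\mathcal Dv\big). \tag{5.1}
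$$

It therefore suffices to find a background object $w$ that cancels the low frequencies of $Tv$.

### 5.1. Cancellation of the low frequencies

**Lemma 5.1.** *Let $m=d$ and $\varepsilon>0$. There are bounded $v,w\in L^2_{B_d}$ with $\|I'[w]v\|<(C_d(f)+\varepsilon)\|v\|$.*

*Proof.* Let $PW_a$ be the space of radial $L^2$-functions whose Fourier transforms vanish for $|\xi|>a$. By (2.1), the map $v\mapsto V=\overline{n_f}\,\mathcal Dv$ is unitary from the radial part of $L^2_{B_d}$ onto $PW_{f/2}$. If $w$ corresponds to $W$, then $\overline{\mathcal Dw}\,\mathcal Dv=\overline WV$.

*Step 1: products of elements of $PW_{f/2}$ span a dense subspace of $PW_f$.* It suffices to approximate $q\in PW_f$ such that $\hat q$ is smooth and supported in $\{|\xi|\le a\}$ with $a<f$. Fourier inversion on a coordinate axis gives

$$
q(x)=\int_{-a}^a\cos(t|x|)\,\varrho(t)\,dt
$$

with a continuous $\varrho$. Take a Schwartz function $\chi\in PW_1$ with $\chi(0)=1$, and let $0<\delta\le(f-a)/2$. By finite propagation speed for the wave equation, $\cos(t|x|/2)$ has spectrum in $\{|\xi|\le|t|/2\}$. Hence, for $|t|\le a$,

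$$
\chi(\delta x)^2\cos(t|x|)=2\big(\chi(\delta x)\cos(t|x|/2)\big)^2-\chi(\delta x)^2
$$

lies in the span of the products. Integrating against $\varrho$ and letting $\delta\to0$ proves the claim.

*Step 2: reduction to polynomials.* Let $J(x)=\cos(fx/2)$ if $d=1$, and let $J(x)=J_0(f|x|/2)$, the Bessel function, if $d=2$. Let $s_1<s_2<\dots$ be the values of $|x|^2$ at which $J$ vanishes. The Fourier transforms of the functions $J/(|x|^2-s_n)$ are nonzero multiples of the radial Dirichlet eigenfunctions of the ball of radius $f/2$. So these functions form an orthogonal basis of $PW_{f/2}$, and they correspond to bounded objects.

The first $N$ of them span

$$
\{\Phi_N\,P(|x|^2):\ \deg P\le N-1\},\qquad\Phi_N:=J\Big/\prod_{n\le N}(|x|^2-s_n).
$$

Multiplication is continuous from $PW_{f/2}\times PW_{f/2}$ to $L^2$. By Step 1, the increasing spaces $\{\Phi_N^2\,Q(|x|^2):\deg Q\le2N-2\}$ therefore have dense union in $PW_f$.

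*Step 3: a Bézout equation.* Let $0<\delta<1$. By Theorem 3.3 there is a radial $v_0\in L^2_{B_d}$ with $\|v_0\|=1$ and $\|\Pi Tv_0\|<C_d+\delta$. The function $(1-\Pi)Tv_0$ is real and lies in $PW_f$. For large $N$, Step 2 provides a real polynomial $Q$ of degree at most $2N-2$, and an object $v$ corresponding to $V=\Phi_NP(|x|^2)$, such that

$$
\|(1-\Pi)Tv_0+\Phi_N^2Q(|x|^2)\|<\delta,\qquad\|v-v_0\|<\delta .
$$

Let $P^*$ be the polynomial with conjugated coefficients. After a small perturbation, $P$ has degree exactly $N-1$ and no common zero with $P^*$.

Consider the real-linear map $R\mapsto R^*P+RP^*$ from the complex polynomials of degree at most $N-1$ to the real polynomials of degree at most $2N-2$. If $R$ is in its kernel, then $P$ divides $R$, and hence $R\in i\mathbb RP$. The two spaces have real dimensions $2N$ and $2N-1$, so the map is onto.

Choose $R$ with image $Q$, and let $w$ correspond to $W=\Phi_NR(|x|^2)$. Then $I'[w]v=Tv+\Phi_N^2Q(|x|^2)$. Since $\|T\|\le2$, we obtain $\|I'[w]v\|<C_d+4\delta$, while $\|v\|>1-\delta$. Taking $\delta$ small proves the lemma. ∎

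### 5.2. Weak objects

The background in Lemma 5.1 may be very large. If the support has an unbounded direction, a weak but extended object can produce the same field locally by focusing.

**Lemma 5.2.** *Let $m>d$ and $\varepsilon,\eta>0$. There are objects $u_1,u_2$ in the class of Theorem 2.2 with*

$$
\|I(u_1)-I(u_2)\|<(C_d(f)+2\varepsilon)\|u_1-u_2\| .
$$

*Proof.* We may assume $\eta\le1$. Take $v,w$ from Lemma 5.1. Fix a real even $\varphi\in C_c^\infty(\mathbb R^{m-d})$ with $\hat\varphi(0)=1$. Then $\chi(y):=\hat\varphi(fy)$ is real. By (2.1), for a suitable constant $c$,

$$
g_\delta(x''):=c\,\delta^{m-d}\,\overline{n_f(x'')}\,\varphi(\delta x'')
\quad\text{satisfies}\quad
\mathcal Dg_\delta(x'')=n_f(x'')\,\chi(x''/\delta).
$$

In particular, $\mathcal Dg_\delta(0)=1$, whereas $\|g_\delta\|_\infty\to0$ as $\delta\to0$.

Put $w_\rho=w\otimes g_\rho$ and $v_\delta=v\otimes g_\delta$. Then

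$$
(I'[w_\rho]v_\delta)(x',\delta y)=2\chi(y)\operatorname{Re}\Big[\overline{\big(1+\mathcal Dw(x')\,\mathcal Dg_\rho(\delta y)\big)}\;n_f(\delta y)\,\mathcal Dv(x')\Big].
$$

Both $\mathcal Dw$ and $\mathcal Dg_\rho$ are bounded. For fixed $\rho$ and $\delta\to0$, the right side therefore converges in $L^2$ to $(I'[w]v)\otimes\chi$. Since $\|v_\delta\|=\delta^{(m-d)/2}\|v\|\|\chi\|$, we get

$$
\lim_{\delta\to0}\frac{\|I'[w_\rho]v_\delta\|}{\|v_\delta\|}=\frac{\|I'[w]v\|}{\|v\|}<C_d+\varepsilon
\qquad\text{for every }\rho>0. \tag{5.2}
$$

To obtain nonnegative $\mu$ and $\phi$, we add a small constant on $\Omega^L:=B_d\times[-L,L]^{m-d}$. The Fresnel integrals are bounded, so $K:=\sup_L\|\mathcal D\mathbf 1_{\Omega^L}\|_\infty$ is finite. Let $Z:=\{e^{-\mu-i\phi}-1:0\le\mu,\phi\le\eta\}$. We choose, in this order:

1. an interior point $z_0$ of $Z$ with $2K|z_0|<\varepsilon$;
2. $\rho$ so small that $\|w_\rho\|_\infty<\operatorname{dist}(z_0,\partial Z)$;
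3. $\delta$ so small that the first quotient in (5.2) is less than $C_d+\varepsilon$;
4. $L$ so large that $\Omega^L$ contains the supports of $w_\rho$ and $v_\delta$.

Then $\tilde w=z_0\mathbf 1_{\Omega^L}+w_\rho$ satisfies $\|I'[\tilde w]v_\delta\|<(C_d+2\varepsilon)\|v_\delta\|$. For small $t>0$, the functions $u_{1,2}=\tilde w\pm tv_\delta$ take values in $Z$ and vanish outside $\Omega^L$. The claim follows from (5.1). ∎

### 5.3. Global stability results

*Proof of Theorems 2.1 and 2.2.* If $m=d$, Lemma 5.1 and (5.1) give $C_{\rm NL}(\Omega_d,f)\le C_d(f)$. If $m>d$, Lemma 5.2 gives the same bound already within the class of weak objects. So both inequalities in (3.1) are equalities, and Theorem 2.2 follows.

By Theorem 3.3, the common value is $\sqrt2/\Lambda_{d/2}(f)$. Theorem 4.4 shows that it is positive and satisfies (2.6).

Finally, Lemma 3.1 gives $u^\epsilon-u=(\Pi T)^\dagger\Pi(I^\epsilon-I(u))$, and $\|(\Pi T)^\dagger\|=1/C_{\rm NL}$ by (2.5). ∎

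## 6. Discussion and conclusions

The well-posedness found in [11] does not depend on the weak-object approximation. It holds uniformly over all square-integrable perturbations with the given support. The nonlinearity changes the exponential rate from $1/8$ to $\kappa$, and Theorems 2.1 and 2.2 show that this loss is unavoidable.

The estimates transfer to the images $h_j=-\mu_j-i\phi_j$ when phase wrapping and total absorption are excluded. If $\mu_1,\mu_2\le\mu_0$ and $|\phi_1-\phi_2|\le\pi$, then

$$
|u_1-u_2|^2=(e^{-\mu_1}-e^{-\mu_2})^2+4e^{-\mu_1-\mu_2}\sin^2\tfrac{\phi_1-\phi_2}2\ \ge\ \tfrac4{\pi^2}e^{-2\mu_0}|h_1-h_2|^2 .
$$

Hence $\|I(u_1)-I(u_2)\|\ge\frac2\pi e^{-\mu_0}C_{\rm NL}\|h_1-h_2\|$.

The linearized problem provides a check on the constants, which is not used in the proofs. Omitting $\Pi$ amounts to setting $\gamma_0=0$. Then $\psi=\frac18(1-z^2)/(1+z^2)$ has a single saddle point at $0$, with $\psi(0)=\frac18$ and $|\psi''(0)|=\frac12$. The two contours merge into the real diameter. The computation of §4 then gives $\sqrt2/\Lambda_{1/2}\sim(2\pi f)^{1/4}e^{-f/8}$, which is the leading term of (2.4).

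Some questions remain open. The weak objects of Theorem 2.2 extend far along the stripe, and for the disc we have no control over the size of the nearly extremal objects. If both the support and the size of the object are bounded in advance, the best constant may therefore exceed $C_{\rm NL}$. We have not determined its rate in that setting. Also, as in [11], the hologram is assumed to be known on the whole detector plane. For a bounded detector the problem is severely ill-posed [10], so Lipschitz estimates can then hold only under further restrictions, such as limited resolution.
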